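\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\oX}{\overline{X}}

\title{\bf Inefficient Alliance Formation Beyond the General Lotto Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players who face the same adversary can both gain when one gives resources to the other, even if only a fraction $\beta$ of the gift arrives. Shah, Paarporn, and Marden determined when this happens under General Lotto payoffs, and found that it does in some games for every $\beta>0$. We extend their characterization to all contests in which the adversary's share is a differentiable, concave, strictly increasing function of the ratio of budgets. The same criterion gives closed-form thresholds for the Colonel Blotto game with hard budget constraints, provided the budget ratios before the transfer lie in explicit ranges. We then find, for nondecreasing right-continuous shares with no concavity assumption, the exact efficiency below which no game admits a mutually beneficial transfer. For Colonel Blotto games with ties awarded to the adversary, in which the recipient has $n_1\ge2$ contests and the donor has $n_2$, this floor is $2/(n_2(2n_1-1))$, whatever the positive valuations. Thus, arbitrarily inefficient alliances do not survive hard budget constraints.
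\end{abstract}

\section{Introduction}

An agent under attack may find it worthwhile to arm a second target of the same attacker. A better equipped partner absorbs more of the attacker's effort, and the relief can be worth more than the resources given away. Such aid is rarely delivered in full, and its effect depends on how resources are converted into victories. This leads to the question studied here: \textbf{How do the rules of a competition determine the losses that an alliance can tolerate?}

The standard setting for this question is the \emph{coalitional Blotto game} of Kovenock and Roberson \cite{KR12}, in which one adversary divides a budget between two opponents. They characterized the lossless transfers that benefit both opponents when payoffs have the \emph{General Lotto} form \cite{KR21}, which arises when budgets need only be met in expectation. Shah, Paarporn, and Marden \cite{SPM} allowed the recipient to collect only a fraction $\beta$ of the transfer. Their main theorem gives the threshold on $\beta$ for each game, and implies that every $\beta>0$ supports an alliance in a nontrivial set of games.

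Other work has added transfers of contests \cite{SM24,SM26} and uncertainty about budgets \cite{HSM}, again with General Lotto payoffs. Outside this model, Rietzke and Roberson \cite{RR} showed that lossless transfers can be mutually beneficial under the lottery contest success function, and Diaz-Garcia, Bullo, and Marden \cite{DBM} proved existence results on networks of contests. Each of these analyses works with a particular payoff formula. We know of no threshold for inefficient transfers under other payoffs, including those of the Colonel Blotto game itself.

Our first result, Theorem \ref{thm:main}, gives \textbf{a necessary and sufficient condition for a mutually beneficial transfer under all smooth, concave, strictly increasing ratio-based payoffs}, which may differ between the two players. It contains the main theorem of \cite{SPM} as a special case. It also applies to nonconcave payoffs that agree with concave upper bounds on suitable intervals. Theorem \ref{thm:blotto} uses this to obtain \textbf{closed-form thresholds under hard budget constraints, for explicit ranges of budget ratios}. In part of this range small transfers always fail while larger ones can succeed, so the derivative test used in \cite{SPM} no longer decides the question.

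Our last result, Theorem \ref{thm:floor}, needs neither concavity nor any restriction on the budgets. It identifies \textbf{the exact efficiency at which mutually beneficial transfers disappear from all games}. This floor is zero for General Lotto payoffs. For the Colonel Blotto game, with ties awarded to the adversary, it is positive and depends only on the numbers of contests.

\section{Model}

\subsection{Contest Technologies}

Suppose that the adversary meets a player with $r$ times that player's budget. We write $F(r)$ for the fraction of the total valuation that the adversary wins; the player wins the rest. A \emph{technology} is any nonconstant, nondecreasing, right-continuous function $F:[0,\infty)\to[0,1]$. A function on $[0,\infty)$ is \emph{smooth concave} if it is continuous, concave, strictly increasing, and differentiable on $(0,\infty)$. Its derivative is then positive, nonincreasing, and continuous on $(0,\infty)$. The General Lotto technology \cite{KR21} and the Tullock technologies,
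\[
L(r)=\begin{cases} r/2 & r\le 1\\ 1-1/(2r) & r>1\end{cases}
\qquad\text{and}\qquad
T_\alpha(r)=\frac{r^\alpha}{1+r^\alpha},\quad 0<\alpha\le1,
\]
are smooth concave.

The \emph{Colonel Blotto} game has $n$ contests with valuations $v^1,\dots,v^n>0$, normalized to sum to $1$. The player and the adversary simultaneously place nonnegative bids on the contests, totalling at most $1$ and at most $r$, respectively, with probability one. The higher bid wins each contest, and ties go to the adversary.\footnote{This convention ensures that the maximum in Stage 2 below is attained. The tie rule matters only at jumps of $B_v$, since an arbitrarily small extra budget lets the adversary win every tie.} The adversary's payoff is upper semicontinuous and the strategy sets are compact, so the game has a value in mixed strategies \cite{Gl}. We denote it by $B_v(r)$.

The function $B_v$ is a technology. It is nondecreasing, with $B_v(0)=0$ and $B_v(n)=1$. For right-continuity, let $r_j\downarrow r$ and take adversary strategies that guarantee $B_v(r_j)-1/j$. Any weak limit point of these strategies is feasible for the budget $r$, and by upper semicontinuity it guarantees $\lim_j B_v(r_j)$ against every allocation of the player.

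\subsection{Inefficient Coalitional Game}

Fix technologies $F_1$ and $F_2$. The stages are those of \cite{SPM}, where $F_1=F_2=L$.

\paragraph{Stage 0: Initial Game.} Player $i\in\{1,2\}$ has budget $X_i$ and defends contests of total valuation $\phi_i$ under the technology $F_i$. The adversary has budget $1$. We write $G=(\phi_1,\phi_2,X_1,X_2)\in\mathbb{R}^4_{>0}$.

\paragraph{Stage 1: Alliance Formation.} One player may send part of their budget to the other, who collects a fraction $\beta\in(0,1]$ of it. If Player 2 sends $t\in[0,X_2)$, the budgets become
\[
\oX_1=X_1+\beta t,\qquad \oX_2=X_2-t.
\]
Transfers from Player 1 are defined symmetrically.

\paragraph{Stage 2: Adversarial Response.} The adversary commits $r_i\oX_i$ against Player $i$. A \emph{best response} is a pair $(r_1,r_2)$ that solves
\begin{equation}\label{eq:adv}
\max\big\{\phi_1F_1(r_1)+\phi_2F_2(r_2)\ :\ r_1,r_2\ge0,\ \ r_1\oX_1+r_2\oX_2\le1\big\}.
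\end{equation}
One exists because technologies are upper semicontinuous.

\paragraph{Stage 3: Final Payoffs.} Player $i$ receives $\phi_i(1-F_i(r_i))$.

\subsection{Mutually Beneficial Alliances}

Fix any best response $(p,q)$ in the game without a transfer, and call it the \emph{nominal response}. A transfer is \emph{mutually beneficial} if every best response $(r_1,r_2)$ to it satisfies
\begin{equation}\label{eq:mb}
F_1(r_1)<F_1(p)\quad\text{and}\quad F_2(r_2)<F_2(q).
\end{equation}
The necessity arguments for Theorems \ref{thm:main}--\ref{thm:floor} use only that \emph{some} best response satisfies \eqref{eq:mb}. These theorems therefore hold however the adversary chooses among best responses.

The following revealed-preference argument applies to all technologies.

\begin{lemma}\label{lem:rp}
Suppose that Player 2 sends $t>0$ and that a best response $(r_1,r_2)$ satisfies \eqref{eq:mb}. Then
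\[
r_1<p,\qquad r_2<q,\qquad r_1\oX_1+q\oX_2>1,\qquad \beta r_1>q>0 .
\]
In particular, $p>q$.
\end{lemma}

\begin{proof}
Monotonicity gives the first two inequalities, and hence $q>0$. The adversary strictly prefers $(r_1,q)$ to the best response $(r_1,r_2)$, so $(r_1,q)$ is infeasible. This is the third inequality. Subtracting $pX_1+qX_2\le1$ from it gives $t(\beta r_1-q)>(p-r_1)X_1>0$.
\end{proof}

\section{Mutually Beneficial Transfers for General Technologies}

In this section and the next we label the players so that $p\ge q$. When $q>0$, we say that $G$ is \emph{supported} by smooth concave functions $W_1,W_2$ if
\begin{itemize}
\item $F_i\le W_i$ on $[0,\infty)$ for $i=1,2$, and
\item $F_1=W_1$ on a neighborhood of $[q,p]$, and $F_2=W_2$ on a neighborhood of $q$.
\end{itemize}
If the technologies are smooth concave, then every game with $q>0$ is supported by $W_i=F_i$. For $s\in(0,p)$ with $W_1'(s)>W_1'(p)$, let
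\begin{equation}\label{eq:c}
c(s)\triangleq\frac{sW_1'(s)-pW_1'(p)}{W_1'(s)-W_1'(p)} .
\end{equation}
Let $\rho$ be the supremum of the positive values of $c$, with $\rho=0$ if there are none.

\begin{theorem}\label{thm:main}
Let $G$ be a game with nominal response $(p,q)$, where $p\ge q$, and let $\beta\in(0,1]$. If $q=0$, then $G$ has no mutually beneficial transfer. If $q>0$ and $G$ is supported by $W_1,W_2$, then $G$ has a mutually beneficial transfer if and only if
\begin{equation}\label{eq:main}
\rho\,(X_1+\beta X_2)>1 .
\end{equation}
Every such transfer goes from Player 2 to Player 1.
\end{theorem}

Two features of this criterion deserve comment. First, the donor's technology and the valuations enter only through the single number $p$. Second, $\rho$ has an interpretation borrowed from monopoly pricing. If $W_1'$ is read as an inverse demand curve, then $c(s)$ is the slope of a chord of revenue as a function of price. An infinitesimal transfer tests only the tangent at $p$, whereas the existence of an alliance is decided by the steepest chord.

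\begin{proof}
Lemma \ref{lem:rp} and its mirror image rule out transfers from Player 1 and settle the case $q=0$. Assume that $q>0$ and that $G$ is supported. Near $(p,q)$ the objective in \eqref{eq:adv} is differentiable and strictly increasing, so
\begin{equation}\label{eq:foc}
pX_1+qX_2=1,\qquad \frac{\phi_1W_1'(p)}{X_1}=\frac{\phi_2W_2'(q)}{X_2}.
\end{equation}
Put $M=X_1+\beta X_2$ and $w_0=W_1'(p)$. For $t\in[0,X_2)$, define
\begin{equation}\label{eq:aw}
a(t)=\frac{1-q\oX_2}{\oX_1}=\frac{pX_1+qt}{\oX_1},\qquad
w(t)=w_0\,\frac{\oX_1/\oX_2}{X_1/X_2}.
\end{equation}
Here $a(t)$ is the ratio that the adversary can afford against Player 1 while holding Player 2 at $q$. It is a weighted mean of $p$ and $q/\beta$, so $a(t)\ge q$. The function $w$ is continuous and increases strictly from $w_0$ to $\infty$. By \eqref{eq:foc},
\begin{equation}\label{eq:w}
\phi_1w(t)=\phi_2W_2'(q)\,\oX_1/\oX_2 .
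\end{equation}

\paragraph{Step 1: An identity.} For $w>w_0$, set
\[
k(s,w)=\frac{sw-pw_0}{w-w_0}=s-\frac{(p-s)w_0}{w-w_0}.
\]
Then $c(s)=k(s,W_1'(s))$, and $k(s,w)$ increases with $w$ when $s<p$. We claim that, for $t>0$,
\begin{equation}\label{eq:key}
s>a(t)\iff k(s,w(t))>1/M .
\end{equation}
Let $\sigma=X_1/X_2$ and $\bar\sigma=\oX_1/\oX_2$. The transfer preserves $M$, in the sense that $M=X_2(\sigma+\beta)=\oX_2(\bar\sigma+\beta)$. The inequality $s>a(t)$ means $s\oX_1+q\oX_2>1$, that is, $M(s\bar\sigma+q)>\bar\sigma+\beta$. Likewise, \eqref{eq:foc} gives $M(p\sigma+q)=\sigma+\beta$. Subtracting, we find that $s>a(t)$ is equivalent to $M(s\bar\sigma-p\sigma)>\bar\sigma-\sigma$. Multiplying by $w_0/\sigma$ proves \eqref{eq:key}.

\paragraph{Step 2: Necessity.} Suppose that a best response $(r_1,r_2)$ to $t>0$ satisfies \eqref{eq:mb}, and write $a=a(t)$. By Lemma \ref{lem:rp}, $q\le a<r_1<p$. The pair $(a,q)$ exhausts the adversary's budget, and $F_1(a)=W_1(a)$, $F_2(q)=W_2(q)$. Hence
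\[
\phi_1\big(W_1(r_1)-W_1(a)\big)\ \ge\ \phi_2\big(W_2(q)-W_2(r_2)\big)\ \ge\ \phi_2W_2'(q)(q-r_2)\ \ge\ \phi_1w(t)(r_1-a).
\]
The first inequality uses the optimality of $(r_1,r_2)$ and $F_i\le W_i$. The second uses concavity. The third uses \eqref{eq:w} and the budget constraint $(q-r_2)\oX_2\ge(r_1-a)\oX_1$. By the mean value theorem, there is an $s$ with
\begin{equation}\label{eq:s}
a(t)<s<p\quad\text{and}\quad W_1'(s)\ge w(t)>w_0 .
\end{equation}
Then $c(s)\ge k(s,w(t))>1/M$ by \eqref{eq:key}, which proves \eqref{eq:main}.

\paragraph{Step 3: Sufficiency for the concave bounds.} Assume \eqref{eq:main}, and let
\[
\mathcal T=\{t\in(0,X_2): W_1'(a(t))>w(t)\}.
\]
This open set is nonempty. Indeed, choose $s$ with $c(s)>1/M$, and choose $t>0$ so that $w(t)$ is slightly below $W_1'(s)$. Then $k(s,w(t))>1/M$, so $a(t)<s$ by \eqref{eq:key}, and $W_1'(a(t))\ge W_1'(s)>w(t)$.

Fix $t\in\mathcal T$. Call $(r_1,r_2)$ a \emph{relaxed optimum} if it solves \eqref{eq:adv} with $W_i$ in place of $F_i$. A relaxed optimum exhausts the budget, so $r_1$ maximizes the concave function
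\[
\Psi(s)=\phi_1W_1(s)+\phi_2W_2\big((1-s\oX_1)/\oX_2\big),\qquad 0\le s\le1/\oX_1 .
\]
By \eqref{eq:w}, $\Psi'(a(t))=\phi_1\big(W_1'(a(t))-w(t)\big)>0$. Hence $r_1>a(t)$ and $r_2<q$. For $s\in(a(t),r_1)$ we have $\Psi'(s)\ge0$, and the argument of $W_2$ lies in $(0,q)$, so \eqref{eq:w} gives $W_1'(s)\ge w(t)$. Letting $s\uparrow r_1$, we obtain $W_1'(r_1)\ge w(t)>W_1'(p)$. Thus every relaxed optimum satisfies
\begin{equation}\label{eq:rel}
q\le a(t)<r_1<p,\qquad r_2<q,\qquad W_1'(r_1)\ge w(t).
\end{equation}

\paragraph{Step 4: Sufficiency for the true payoffs.} Let $t_0=\inf\mathcal T$, which does not belong to $\mathcal T$. We have $W_1'(a(t_0))=w(t_0)$, by definition if $t_0=0$ and by continuity if $t_0>0$. For $t\in\mathcal T$, \eqref{eq:rel} gives $W_1'(r_1)>w(t_0)$, and so $r_1<a(t_0)$. Therefore
\[
0<q-r_2=(r_1-a(t))\,\oX_1/\oX_2<(a(t_0)-a(t))\,\oX_1/\oX_2,
\]
and the right side tends to $0$ as $t\downarrow t_0$. For $t\in\mathcal T$ close to $t_0$, every relaxed optimum thus has $F_1(r_1)=W_1(r_1)$ and $F_2(r_2)=W_2(r_2)$. Since $F_i\le W_i$, the true and relaxed problems have the same value, and every best response is a relaxed optimum. By \eqref{eq:rel} and the strict monotonicity of $W_1$ and $W_2$, every best response satisfies \eqref{eq:mb}.
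\end{proof}

For the standard technologies, $\rho$ is explicit.

\begin{corollary}\label{cor:closed}
In Theorem \ref{thm:main}, suppose that $W_1=L$ or $W_1=T_\alpha$ on $[0,p]$. If $p\le1$, then $\rho=0$. If $p>1$, then
\[
\rho=\frac p2\quad\text{for }L,\qquad\qquad
\rho=\frac{\alpha p\,(p^\alpha-1)}{(1+\alpha)p^\alpha+1-\alpha}\quad\text{for }T_\alpha .
\]
\end{corollary}

\begin{proof}
For $L$ and $p\le1$, no $s$ is admissible in \eqref{eq:c}. For $p>1$, we have $c(s)\le c(1)$ on $(0,1]$, while $c(s)=sp/(s+p)$ increases to $p/2$ on $[1,p)$. For $T_\alpha$, Cauchy's mean value theorem gives $c(s)=m(\xi)$ for some $\xi\in(s,p)$, where
\[
m(r)=r+\frac{T_\alpha'(r)}{T_\alpha''(r)}=\frac{\alpha r(r^\alpha-1)}{(1+\alpha)r^\alpha+1-\alpha}.
\]
This function is nonpositive on $(0,1]$ and increasing on $[1,\infty)$, and $c(s)\to m(p)$ as $s\uparrow p$.
\end{proof}

To recover \cite[Theorem 1]{SPM}, take $F_1=F_2=L$ and suppose that $\kappa\triangleq(\phi_2X_1/(\phi_1X_2))^{1/2}<1$. The adversary's response, tabulated in \cite[Table I]{SPM}, has $q>0$ exactly when $\phi_1X_1X_2<\phi_2$. In that case $p>\max(1,q)$ and $1/p=\min(\kappa,X_1+\kappa X_2)$. Our criterion becomes\footnote{The first inequality is printed in the opposite direction in \cite[Theorem 1]{SPM}. The proof and the running example there agree with the direction given here.}
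\begin{equation}\label{eq:spm}
\phi_1X_1X_2<\phi_2\quad\text{and}\quad
\beta>\min\Big(\frac{2\kappa-X_1}{X_2},\ 2\kappa+\frac{X_1}{X_2}\Big).
\end{equation}

The proof also covers losses that are not proportional to the amount sent, such as fixed fees.

\begin{corollary}\label{cor:loss}
Let $F_1,F_2$ be smooth concave and let $p\ge q>0$. An exchange in which Player 2 gives up $t\in(0,X_2)$ and Player 1 collects $g\ge0$ is mutually beneficial if and only if
\[
F_1'\Big(\frac{pX_1+qt}{X_1+g}\Big)>F_1'(p)\,\frac{(X_1+g)X_2}{X_1(X_2-t)} .
\]
\end{corollary}

\begin{proof}
Take $W_i=F_i$, and define $a$ and $w$ by \eqref{eq:aw} with $\oX_1=X_1+g$. Then $w>w_0$, \eqref{eq:w} still holds, and the stated inequality reads $F_1'(a)>w$. If it holds, the second paragraph of Step 3 shows that every best response has $r_1<p$ and $r_2<q$. If it fails, then $\Psi'(a)\le0$, so some best response has $r_2\ge q$.
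\end{proof}

\section{Mutually Beneficial Transfers Under Hard Budgets}

We now let $F_1$ and $F_2$ be Colonel Blotto technologies, which are neither concave nor continuous. Write $\nu_i$ for the largest normalized valuation among the contests of Player $i$.

\begin{theorem}\label{thm:blotto}
Let $F_1,F_2$ be Colonel Blotto technologies and let $\beta\in(0,1]$. Suppose that the nominal response of $G$ satisfies $p\ge q$ and $2\max(\nu_1,\nu_2)<q<1/(2\nu_2)$.
\begin{enumerate}
\item[(a)] If $p<1/(2\nu_1)$, then $G$ has a mutually beneficial transfer if and only if $p>1$ and $p\,(X_1+\beta X_2)>2$.
\item[(b)] If Player 1 has $n\ge6$ contests of equal valuation and $n/2\le p<n-1$, then $G$ has a mutually beneficial transfer if and only if
\[
\Big(p-\sqrt{p^2-n^2/4}\Big)(X_1+\beta X_2)>2 .
\]
If also $p>n/2$, then no sufficiently small transfer is mutually beneficial.
\end{enumerate}
\end{theorem}

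Part (a) says that the General Lotto criterion remains exact for arbitrary valuations when the nominal ratios are moderate. The hypothesis concerns only the game before the transfer, while the conclusion covers all transfers, including those that lead to ratios at which Blotto and Lotto payoffs differ. Part (b) shows that the criterion changes once the recipient is outnumbered heavily enough.

The proof needs a concave upper bound on $B_v$. We build it from the usual General Lotto marginals \cite{KR21} and the following result of Perchet, Rigollet, and Le Gouic \cite[Proposition 4]{PRL}, which extends a theorem of Wang and Wang \cite{WW}.
\begin{quote}
(JM) Let $\theta_k\in[0,1]$ and $b_k>0$. If $\max_k b_k\le\frac12\sum_k\theta_kb_k$, then the laws $(1-\theta_k)\delta_0+\theta_k\,\mathrm{Unif}[0,b_k]$ have a coupling whose sum is constant.
\end{quote}
The equalities in the next lemma are known \cite[Corollary 6]{PRL}, \cite[Theorem 3]{Rob}; we include their short proofs.

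\begin{lemma}\label{lem:env}
Let $\nu=\max_kv^k\le1/2$. Define $W_\nu(r)=L(r)$ for $r\le1/(2\nu)$, and $W_\nu(r)=1-2\nu+2\nu^2r$ for $r\ge1/(2\nu)$. Then $W_\nu$ is smooth concave and $B_v\le W_\nu$, with equality on $[2\nu,1/(2\nu)]$. If all $n$ valuations are equal, then equality holds on $[2/n,n-1]$.
\end{lemma}

\begin{proof}
The function $W_\nu$ continues $L$ along a tangent, so it is smooth concave. Consider an agent with budget $Z>0$, and let $h\in[Z,Z/(2\nu)]$. By (JM), the agent has a feasible strategy whose bid on contest $k$ is uniform on $[0,2hv^k]$ with probability $Z/h$, and is zero otherwise. Against bids $d^k$ totalling at most $Z'$, this strategy wins at least
\[
\sum_kv^k\,\frac Zh\Big(1-\frac{d^k}{2hv^k}\Big)\ge\frac Zh\Big(1-\frac{Z'}{2h}\Big),
\]
without counting ties. For the player, take $Z=1$, $Z'=r$, and $h$ the point of $[1,1/(2\nu)]$ nearest to $r$. This gives $B_v(r)\le W_\nu(r)$. For the adversary with $r\ge2\nu$, take $Z=r$, $Z'=1$, and $h=\max(1,r)$. This gives $B_v(r)\ge L(r)$.

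Now let $v^k=1/n$ and $n/2\le r\le n-1$, and put $\theta=2(1-r/n)\in(0,1]$. By (JM), there are variables $Y_k$ with law $(1-\theta)\delta_0+\theta\,\mathrm{Unif}[0,1]$ and sum $n-r$. If the adversary bids $1-Y_k$ on contest $k$, a bid $d^k\le1$ of the player wins with probability $\theta d^k$. The player thus obtains at most $\theta/n$, so $B_v(r)\ge1-\theta/n=W_{1/n}(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blotto}]
In both parts the hypotheses imply $\nu_1,\nu_2<1/2$, and Lemma \ref{lem:env} shows that $G$ is supported by $W_{\nu_1},W_{\nu_2}$. By Theorem \ref{thm:main}, it remains to compute $\rho$. Corollary \ref{cor:closed} does so in part (a), and in part (b) when $p=n/2$.

Let $n/2<p<n-1$. Then $W_1'(p)=2/n^2$, and the admissible points in \eqref{eq:c} are $0<s<n/2$. We have $c(s)\le c(1)$ for $s\le1$, while on $[1,n/2)$,
\[
c(s)=\frac{s(n^2-4ps)}{n^2-4s^2},\qquad
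c'(s)=\frac{n^2(4s^2-8ps+n^2)}{(n^2-4s^2)^2}.
\]
The quadratic $4s^2-8ps+n^2$ is negative at $s=n/2$. At $s=1$ it exceeds $(n-2)(n-6)\ge0$. Hence $c$ is maximized at the smaller root $s^*=p-\sqrt{p^2-n^2/4}\in(1,n/2)$. Substituting $8ps^*=n^2+4(s^*)^2$ gives $\rho=c(s^*)=s^*/2$.

Finally, by \eqref{eq:s}, a mutually beneficial transfer $t$ requires an admissible $s>a(t)$, and so $a(t)<n/2$. Since $a(0)=p>n/2$, this fails for all small $t$.
\end{proof}

As an illustration, give each player $20$ contests of equal valuation, and let $G=(32,15,0.02,0.6)$. The pair $(p,q)=(12.5,1.25)$ satisfies \eqref{eq:foc} for $W_1=W_2=W_{1/20}$, and both ratios lie in the range of equality in Lemma \ref{lem:env}. It is therefore a nominal response, and it is the only one because $W_{1/20}$ is strictly concave near $q$. By part (b), an alliance exists exactly when $\beta>19/30$. The General Lotto formula \eqref{eq:spm} gives $\beta>17/60$, which is less than half of the efficiency actually required.

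\section{The Efficiency Floor}

We now fix the technologies and ask for which $\beta$ an alliance exists in at least one game. Call $r>0$ \emph{essential} for $F$ if $F(s)<F(r)$ for all $s<r$. By right-continuity, each value of $F$ is attained at a least ratio, and this ratio is essential unless it is $0$. Define
\[
\underline r(F)=\inf\{r: r\text{ essential}\},\qquad
\overline r(F)=\sup\{r: r\text{ essential},\ F(r)<\sup F\}.
\]
The second set is nonempty when $F$ takes at least three values.

\begin{theorem}\label{thm:floor}
Let $F_1,F_2$ be technologies, with $F_1$ taking at least three values, and let $\beta\in(0,1]$. Put $\beta_0=\underline r(F_2)/\overline r(F_1)$, with $\beta_0=0$ if $\overline r(F_1)=\infty$.
\begin{enumerate}
\item[(a)] If $\beta\le\beta_0$, then no game has a mutually beneficial transfer from Player 2 to Player 1.
\item[(b)] If $\beta>\beta_0$, then every game in a nonempty open subset of $\mathbb{R}^4_{>0}$ has one.
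\item[(c)] If $F_1,F_2$ are Colonel Blotto technologies with $n_1\ge2$ and $n_2\ge1$ contests of arbitrary positive valuations, then
\[
\beta_0=\frac{2}{n_2(2n_1-1)} .
\]
\end{enumerate}
\end{theorem}

If either technology is strictly increasing, then $\beta_0=0$. This explains the finding of \cite{SPM} that every positive efficiency supports some alliance. Under hard budgets, however, a small force wins nothing and a large enough force wins everything, and together these facts produce a positive floor. With two contests per player, for instance, some game admits an alliance exactly when more than a third of the transfer arrives. The proof does not require solving the Colonel Blotto game at intermediate ratios.

\begin{proof}
We prove the three parts in order.

\paragraph{Part (a).} Suppose that a best response $(r_1,r_2)$ to a transfer from Player 2 satisfies \eqref{eq:mb}. Replace $r_1$ and $q$ by the least ratios with the same values of $F_1$ and $F_2$, respectively. Both pairs remain best responses in their games, and no payoff changes. Lemma \ref{lem:rp} gives $\beta r_1>q>0$, so $r_1$ and $q$ are essential. Moreover, $F_1(r_1)<F_1(p)\le\sup F_1$. Hence $\beta>q/r_1\ge\beta_0$.

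\paragraph{Part (b).} Let $S=\sup F_1$. Since $\beta>\beta_0$, there are $P$ essential for $F_1$ and $Q$ essential for $F_2$ with $F_1(P)<S$ and $\beta P>Q$. Choose $x_-,x_+$ with $1/(\beta P)<x_-<x_+<1/Q$, and put $\eta=x_--1/(\beta P)$. The numbers
\[
\gamma=\min\Big\{F_1(P)-F_1\big(P(1-Q\eta/2)\big),\ \frac{S-F_1(P)}2\Big\},\qquad
\delta=F_2(Q)-F_2(Q/2)
\]
are positive, and $\delta\le1$. Choose $R>0$ with $S-F_1(R)<\gamma\delta/2$. Consider the nonempty open set of games with
\[
\frac1\gamma<\frac{\phi_1}{\phi_2}<\frac2\gamma,\qquad x_-<X_2<x_+,\qquad
X_1<\min\Big\{\frac1P,\frac{1-Qx_+}{R}\Big\}.
\]
Without a transfer, the pair $(R,Q)$ is feasible. Comparing any nominal response with it gives
\begin{align*}
F_1(p)&\ge F_1(R)-\phi_2/\phi_1>S-2\gamma\ge F_1(P),\\
F_2(q)&\ge F_2(Q)-(\phi_1/\phi_2)\big(S-F_1(R)\big)>F_2(Q/2).
\end{align*}
Now let Player 2 send $t=(1/P-X_1)/\beta$, so that $\oX_1=1/P$ and $\oX_2>\eta$. Every feasible pair has $r_1\le P$. A feasible pair with $r_2\ge Q/2$ has $r_1\le P(1-Q\eta/2)$, and gives the adversary at most
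\[
\phi_1\big(F_1(P)-\gamma\big)+\phi_2<\phi_1F_1(P).
\]
Such a pair is worse than the feasible pair $(P,0)$. Every best response therefore has $r_1\le P$ and $r_2<Q/2$, and so satisfies \eqref{eq:mb}.

\paragraph{Part (c).} We show that $\underline r(B_v)=1/n$ for $n\ge1$, and that $\overline r(B_v)=n-\frac12$ for $n\ge2$.

If $r<1/n$, the player wins everything by bidding $1/n$ on each contest. If $r\ge1/n$, the adversary can bid $r$ on a uniformly random contest. Some bid of the player is at most $1/n$, so $B_v(r)\ge\min_kv^k/n>0$. Thus $\underline r(B_v)=1/n$.

Let $n\ge2$. Put $H=(\sum_k1/v^k)^{-1}\in(0,1)$ and $\pi_k=H/v^k$, so that $\sum_k\pi_k=1$ and each $\pi_k<1$. We consider three ranges of $r$.

\emph{Case 1: $r\ge n$.} The adversary bids $1$ on every contest, so $B_v(r)=1$.

\emph{Case 2: $n-\frac12\le r<n$.} Some bid of the adversary is below $1$. By bidding $1$ on a contest $k$ drawn with probability $\pi_k$, the player therefore secures $H$. Conversely, let the adversary draw $k$ with probability $\pi_k$, bid $\frac12$ there, and bid $1$ elsewhere. At most one bid of the player exceeds $\frac12$, so the player obtains at most $H$. Hence $B_v(r)=1-H$.

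\emph{Case 3: $r<n-\frac12$.} Let the player draw $k$ with probability $\pi_k$. With probability $\frac23$, the player bids $1$ on $k$. Otherwise, the player bids $\frac12$ on $k$ and $\frac12$ on a uniformly random other contest. If at least two bids of the adversary are below $1$, the player obtains at least $\frac23\cdot2H>H$. If only the bid on contest $j$ is below $1$, then it is at most $r-(n-1)<\frac12$, and the player obtains at least
\[
v^j\Big(\pi_j+\frac{1-\pi_j}{3(n-1)}\Big)>H .
\]
These finitely many lower bounds all exceed $H$, so $B_v(r)<1-H$.

Thus $B_v$ takes at least three values, and $n-\frac12$ is the largest essential ratio at which $B_v<1$. It follows that $\beta_0=(1/n_2)/(n_1-\frac12)$.
\end{proof}

\section{Conclusion}

For smooth concave technologies, one inequality decides whether an inefficient transfer can benefit both players, and the known General Lotto threshold is a special case of it. The same inequality applies to the Colonel Blotto game with hard budgets when the nominal ratios lie in the ranges of Theorem \ref{thm:blotto}. Outside those ranges we have not determined the threshold of each individual Blotto game, and this remains open. The infimum of the efficiencies that support a transfer from Player 2 to Player 1 in some game is nevertheless known exactly: for $n_1\ge2$ and ties awarded to the adversary, it equals $2/(n_2(2n_1-1))$.

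\end{document}
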